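# Screening, Learning, and the Price of a Poverty Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aid programs can survey individuals to decide who qualifies, or survey samples to decide which villages to serve. A single response is useful for both purposes. We ask how much an administrator who exploits this loses by not knowing each village's poverty rate in advance. We work in the model of Jacobsen and Kohli, in which $P$ people live in $M$ units and a survey costs $\lambda$ transfers. Under Joint $\psi$-zCDP, and up to logarithmic factors, the minimax regret against the best mixture of unit-level and individual-level targeting is

$$\min\Big\{P,\ \sqrt{MP}+\big((\lambda-\rho^*)_+MP^2\big)^{1/3}+M/\sqrt\psi\Big\}.$$

Here $\rho^*$ is the high-welfare share of the last unit that unit-level targeting would serve. The rate therefore changes abruptly at $\lambda=\rho^*$. One efficient algorithm attains it without knowing $\rho^*$, and no two-round survey attains the faster rate.

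## 1 Introduction

Programs that distribute cash, food, or tutoring must decide whom to help and how much to spend on finding out. Under *individual-level allocation* (ILA), an administrator measures people and aids those found to be in need. Under *unit-level allocation* (ULA), the administrator ranks villages or schools and aids everyone in the worst-off ones [14]. ULA needs the share of low-welfare people in each unit, which we call the *poverty map*.

Jacobsen and Kohli [9] compare these strategies when surveys and aid draw on one budget and the allocation must be differentially private. Their ULA estimates the map from a stratified sample. When the budget covers a constant fraction of the population, it falls short of ULA with the true map by

$$O\Big((\lambda MP^2)^{1/3}+(\lambda MP/\sqrt\psi)^{1/2}\Big). \tag{1}$$

In that comparison, each response is used once. ILA ignores what it says about the respondent's neighbors, and ULA ignores what it says about the respondent. This suggests a question: *if every response can be used for both purposes, what does it cost to start without the map?*

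As a warm-up, we describe the best strategy when the map is known (Section 3). It screens a unit individually exactly when the unit's high-welfare share exceeds $\lambda$, and it can beat both ULA and ILA by a constant factor. We then withhold the map and determine the regret against this stronger benchmark (Section 4).

We find that the gross survey price $\lambda$ in (1) should be replaced by the *net* price $(\lambda-\rho^*)_+$. The units that are hard to rank lie near the margin, where each survey saves $\rho^*$ wasted transfers on average. When this saving covers the survey's cost, the $P^{2/3}$ term disappears. If poverty rates are well spread across units of size $N$, the regret per unit then falls from order $N^{1/3}$ to polylogarithmic. We also find that the privacy term need not grow polynomially with $N$: about $1/\sqrt\psi$ transfers per unit are necessary and sufficient.

## 2 Preliminaries

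### 2.1 Differential Privacy

We use the privacy notion of [9], which combines joint privacy [12] with zero-concentrated differential privacy (zCDP) [4].

**Definition 1.** A mechanism $A$ that gives one output to each person satisfies *Joint $\psi$-zCDP* if $D_\alpha(A(w)_{-i}\,\|\,A(w')_{-i})\le\psi\alpha$ for all $\alpha>1$, all $i$, and all $w,w'$ differing only in entry $i$. Here $D_\alpha$ is Rényi divergence, and the subscript $-i$ omits person $i$'s output.

Unit membership is public. In our upper bound, a person's output records both whether they were surveyed and whether they were aided. Our lower bound applies even if only the aid decisions must be private.

### 2.2 Related Work

**Allocation with costly information.** The comparison of ULA with ILA is due to Shirali, Abebe, and Hardt [14]. Its private, budgeted form [9, Section 4] is the closest work to ours. Cai et al. [5] optimize screening and allocation under one budget when each applicant's prior is known, and Doval [7] studies search in which an option can be taken without inspection. Our Section 3 is an elementary instance of that known-prior theory. Casacuberta and Hardt [6] show that coarse estimates suffice for ranking well-spread units, and our Definition 6 is a condition of that kind. Fischer-Abaigar et al. [8] study broader design tradeoffs in allocation.

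**Sequential learning.** The exponents $1/2$ and $2/3$ are familiar from partial monitoring, where the rate depends on whether near-optimal actions are informative [3]. Here, a shared budget and the unknown profiles of all the other units determine which case applies, and each unit can be exhausted. Bandits with knapsacks [2] have a shared budget, but every action taken there is observed. Our algorithm borrows the leader-and-challenger idea of LUCB [10] and privacy amplification by sampling [11]. Our lower bounds use standard two-point testing, its batched form [13], and the coupling method for privacy [1].

### 2.3 The Model

There are $M$ units of $N\ge2$ people each, and $P=MN$. Each person has low or high welfare. Unit $j$ has high-welfare share $\rho_j$ and low-welfare share $p_j=1-\rho_j$. Unless stated otherwise, the population is fixed and arbitrary.

Aiding a person costs $1$. Surveying a person costs $\lambda\in(0,1]$ and reveals their status. A *strategy* surveys adaptively, visits each person at most once, and may aid people it has not surveyed. As with private ILA in [9], it must respect the budget $k\in(0,P]$ with probability at least $1-\beta$ on every population. We take $\beta\le1/P$. Since spending never exceeds $2P$, expected spending is at most $k+2$.

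The *value* $V$ is the number of low-welfare people aided. It is a lower bound on the normalized value in [9], with equality when high-welfare people gain nothing from aid.

ULA reaches $K=\lceil k/N\rceil$ units. Let $p^*$ be the $K$th largest $p_j$, and define

$$\rho^*=1-p^*,\qquad p_\circ=1-\lambda,\qquad \theta=(\lambda-\rho^*)_+=(p^*-p_\circ)_+ .$$

We call $\theta$ the *net price* of a survey. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(P/\beta)$.

## 3 Allocation when the Map is Known

There are two ways to reach all of a unit's low-welfare members. *Covering* the unit aids everyone, at cost $N$. *Screening* it surveys everyone and aids those with low welfare, at cost $N(p_j+\lambda)$. The cheaper option costs $Nc(p_j)$, where $c(p)=\min(1,p+\lambda)$.

**Definition 2.** The *hybrid value* is

$$H(p)=\max\Big\{N\sum_j z_jp_j\ :\ z\in[0,1]^M,\ N\sum_j z_jc(p_j)\le k\Big\}.$$

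The *regret* of a strategy on a population is $H(p)-\mathbb E[V]$.

Since $p/c(p)$ is increasing, the maximum is attained greedily. Units are served from poorest to richest, and unit $j$ is screened exactly when $\rho_j>\lambda$. The next theorem justifies the benchmark.

**Theorem 3.** Suppose the administrator knows $p$.

1. Some strategy has $\mathbb E[V]\ge H(p)-\sqrt{2N\log(1/\beta)}$ on every population with profile $p$.
2. Every strategy has $\mathbb E[V]\le H(p)+3\sqrt{MP}+2$ on some population with profile $p$.
3. If instead the members of unit $j$ have low welfare independently with probability $p_j$, every strategy has $\mathbb E[V]\le H(p)+2$.

If $\lambda\ge\rho^*$, the greedy solution is ULA. Otherwise it can be much better. Take $\lambda=1/4$ and $k=P/4$, with $p_j=1/4$ in half of the units and $p_j=0$ elsewhere. ULA has value $P/16$, screening people without regard to units has value about $P/12$, and $H=P/8$.

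## 4 Paying for the Map

### 4.1 A Private Hybrid Strategy

Our strategy screens promising units in waves of doubling size. It covers a unit once screening is clearly the more expensive option and one of two conditions holds. Either the unit is certainly among the poorest $K$, or the money lost by screening it already matches the possible loss from misranking it.

Set $\varepsilon=\sqrt{2\psi}$, $L=\lceil\log_2N\rceil$, $\Lambda=\log(7P/\beta)$, and

$$\delta(n)=\Lambda\Big(\frac4{\sqrt n}+\frac{3L}{\varepsilon N}\Big),\qquad D=N\delta(N),\qquad \nu=\Lambda L\Big(1+\frac3\varepsilon\Big).$$

The wave probabilities are $\pi_1=2^{1-L}$ and $\pi_\ell=2^{\ell-1-L}$ for $2\le\ell\le L$. The noise scales are $b_\ell=1+3L\pi_\ell/\varepsilon$.

**Algorithm 1: Joint $\psi$-zCDP hybrid allocation**

*Initialization.* Assign each person independently to a secret wave drawn from $\pi$. Every unit starts *open*, at level $0$, with noisy low- and high-welfare totals $\tilde s_j=\tilde h_j=0$.

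A unit at level $\ell$ has nominal sample size $n_j=N2^{\ell-L}$. Its estimate $\hat p_j$ is $\tilde s_j/n_j$ clipped to $[0,1]$, and its bounds are $l_j=\hat p_j-\delta(n_j)$ and $u_j=\hat p_j+\delta(n_j)$. Closed units keep their bounds.

*While some unit is open:*

1. Let the *leader* $a$ be the open unit with the largest $u_a$. Let $Q$ be the $K$th largest of $u_1,\dots,u_M$.
2. Test the two conditions
$$\text{(i)}\ \ l_a>\max(p_\circ,Q),\qquad\qquad \text{(ii)}\ \ n_a(l_a-p_\circ)\ge N\delta(n_a).$$
   - If either holds, the next operation is to *cover* $a$, aiding all its unsurveyed members. Set $F=N-n_a+3D$.
   - Otherwise, choose $j$ of lowest level among open units with $u_j\ge l_a$. The next operation is to *screen* the next wave of $j$, surveying its members and aiding those with low welfare. Set $F=n_j(\hat p_j+\lambda)+3D$.
3. Estimate past spending by $\tilde C$. A covered unit contributes $N+\lambda\tilde s_j-(1-\lambda)\tilde h_j$, and any other unit contributes $(1+\lambda)\tilde s_j+\lambda\tilde h_j$. Let $R=k-\tilde C-3M\nu-D$.
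4. If $F>R$, apply the operation to each person it concerns independently with probability $R_+/F$, and halt.
5. Otherwise perform it in full. A covered unit closes. After screening wave $\ell$ of unit $j$, add the wave's low- and high-welfare counts to $\tilde s_j$ and $\tilde h_j$, each with independent $\mathrm{Lap}(b_\ell)$ noise. The unit moves to level $\ell$, and closes if $\ell=L$.

The algorithm performs at most $M(L+1)$ operations. Early waves need little noise because any given person is unlikely to be in them.

**Lemma 4.** Algorithm 1 satisfies Joint $\psi$-zCDP and respects the budget with probability at least $1-\beta$.

**Theorem 5.** On every population, Algorithm 1 has regret

$$O\Big(\Lambda\sqrt{MP}+(\theta\Lambda^2MP^2)^{1/3}+\Lambda^2M/\sqrt\psi\Big),$$

with an absolute implied constant.

The hardest populations have many nearly tied units. The same algorithm does better when such ties are rare. Let $r=\sqrt{(\log P)/N}$.

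**Definition 6.** For $B\ge1$, a population is *$B$-spread* if every interval of length $x\ge r$ contains $p_j$ for at most $BMx$ units.

**Theorem 7.** If $\psi\ge1/N$, the regret of Algorithm 1 on every $B$-spread population is

$$\tilde O\Big(BM\big(1+\theta^{2/3}N^{1/3}\big)+M/\sqrt\psi\Big).$$

### 4.2 Lower Bounds

Call a strategy *two-round* if it surveys one set chosen before seeing any responses, then a second set chosen from those responses, and then allocates. This includes the sampling strategies of [9], as well as a pilot study followed by screening.

**Theorem 8.** Fix $\lambda\in(0,1)$. There are constants $\gamma,\Gamma>0$, depending only on $\lambda$, such that the following hold when $M\ge\Gamma$ is even, $N\ge\Gamma\log P$, and $k=P/2$.

1. Every strategy has regret at least $\gamma\sqrt{MP}$ on some population with $\theta=0$.
2. Every Joint $\psi$-zCDP strategy has regret at least $\gamma\min(P,M/\sqrt\psi)$ on some population with $\theta=0$.
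3. Let $8r\le\theta_0\le\lambda$. Every strategy has regret at least $\gamma(\theta_0MP^2)^{1/3}$ on some population with $\theta\le\theta_0$. If $M\ge\sqrt N$ and $B=7/\theta_0$, it also has regret at least $\gamma BM\theta_0^{2/3}N^{1/3}$ on some $B$-spread population with $\theta\le\theta_0$.
4. Every two-round strategy has regret at least $\gamma(MP^2)^{1/3}$ on some population with $\theta=0$.

When $\theta_0<8r$, we have $(\theta_0MP^2)^{1/3}=\tilde O(\sqrt{MP})$. Theorems 5 and 8 therefore give the rate for every $\theta_0$.

**Corollary 9.** Under the conditions of Theorem 8, with $\beta=1/P$ and $0\le\theta_0\le\lambda$, the minimax regret of Joint $\psi$-zCDP strategies over populations with $\theta\le\theta_0$ is

$$\tilde\Theta\Big(\min\big\{P,\ \sqrt{MP}+(\theta_0MP^2)^{1/3}+M/\sqrt\psi\big\}\Big).$$

### 4.3 Asymptotic Regimes

For fixed $\lambda$ and $\psi$, and a sufficiently large constant $B$, the regret per unit is as follows.

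| | $\lambda\le\rho^*$ | $\lambda-\rho^*$ a positive constant |
|---|---|---|
| Arbitrary populations | $\tilde\Theta(N^{1/2})$ | $\tilde\Theta(N^{2/3})$ |
| $B$-spread populations | $\tilde O(1)$ | $\tilde\Theta(N^{1/3})$ |

- **Surveys pay for themselves ($\lambda\le\rho^*$).** The map emerges as a by-product of screening. Two survey rounds are too few to realize this gain.
- **The critical window.** The faster rates persist while $\lambda-\rho^*$ is at most about $N^{-1/2}$.
- **Surveys are a net expense ($\lambda-\rho^*\gg N^{-1/2}$).** ULA is the benchmark. For a constant net price, the first term of (1) has optimal order even among adaptive, non-private strategies.

## 5 Discussion

### 5.1 On the Modeling Choices

Algorithm 1 has the same kinds of guarantees as private ILA in [9]: joint privacy and a budget that holds with high probability. Its analysis also needs each person's wave to be hidden from others. The ULA behind (1) satisfies ordinary zCDP and never overspends, so it remains relevant when the recipient list must be public.

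Our benchmark is the best that can be guaranteed from the poverty map, up to the error in Theorem 3. An administrator who knew the full distribution of graded treatment effects in each unit could do better, and we do not prove rates against that benchmark. We also assume that surveys are accurate and that returning to a unit has no fixed cost.

### 5.2 Conclusion and Future Work

A single comparison, between the survey price and the high-welfare share of the marginal unit, governs both whether ULA can be improved and how costly the map is to learn. Our bounds leave logarithmic gaps, and we have not optimized them for $k\ll P$. It would also be useful to determine how many rounds of fieldwork the faster rate requires.

## Appendix A: Useful Technical Results

We use two facts from [4]. Pure $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP. Changing $t$ inputs of a $\psi$-zCDP mechanism changes its output distribution by at most $\psi t^2$ in KL divergence. We also use $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$.

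Since $p\le c(p)$, scaling down a solution in Definition 2 loses no more value than it saves in cost.

For a cutoff $q\in[0,1]$, put $\mu=q/c(q)\in[0,1]$ and $g(p)=p-\mu c(p)$. Because $c(p)$ and $p/c(p)$ are nondecreasing,

$$g(p)\le0\ \text{ for }p\le q,\qquad -g(p)\le(q-p)_+\ \text{ for all }p. \tag{2}$$

Suppose the greedy solution spends all of $k$, fully serves the units above $q$, and serves none below $q$. Then

$$H(p)=\mu k+N\sum_jg(p_j)_+ . \tag{3}$$

Such a cutoff exists when the budget binds. When it does not, (3) holds with $q=\mu=0$.

Let $V_j$, $C_j$, and $T_j$ denote the value, spending, and number of surveys in unit $j$.

**Lemma 10.** In the independent model of Theorem 3(3), let $z_j=\mathbb E[V_j]/(Np_j)$, or $z_j=0$ if $p_j=0$. Then $z_j\in[0,1]$ and

$$\mathbb E[C_j]\ge Nc(p_j)z_j+(p_j-p_\circ)_+\mathbb E[T_j].$$

*Proof.* Drop the index and assume $p>0$, since the other case is trivial. Let $Y$ count surveyed low-welfare recipients, and let $X$ count unsurveyed recipients. A person's status is independent of everything observed before they are surveyed. Hence $\mathbb EY\le p\,\mathbb ET$ and $\mathbb EV=\mathbb EY+p\,\mathbb EX$.

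Now $C\ge\lambda T+Y+X$ and $\lambda=(c(p)-p)+(p-p_\circ)_+$. Therefore

$$\mathbb EC\ge\frac{c(p)-p}{p}\mathbb EY+\mathbb EY+c(p)\mathbb EX+(p-p_\circ)_+\mathbb ET .$$

The first three terms sum to $c(p)\mathbb EV/p$. ∎

## Appendix B: Missing Proofs from Section 3

### Proof of Theorem 3

*Part 1.* Follow the greedy solution for budget $(k-\sqrt{2N\log(1/\beta)})_+$. In the one fractional unit, serve each person independently with probability $z_j$. Each person costs at most $2$, so Hoeffding's inequality bounds the probability of overspending by $\beta$.

*Part 2.* Place each unit's low-welfare members uniformly at random. The responses from a unit with share $p$ then form a prefix of a uniformly random arrangement. Let $S_t$ be its partial sums, and take $\mu$ as in (3).

Condition on a transcript with $T$ surveys and $X$ unsurveyed recipients in this unit. The conditional expectation of $V_j-\mu C_j$ is at most

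$$(1-\mu)S_T-\mu\lambda T+X\Big(\frac{Np-S_T}{N-T}-\mu\Big).$$

With $0/0=0$, this equals

$$T\big(p-\mu(p+\lambda)\big)+X(p-\mu)+\Big(1-\mu-\frac X{N-T}\Big)(S_T-Tp),$$

which is at most $Ng(p)_++|S_T-Tp|$.

The sequence $(S_t-tp)/(N-t)$ is a martingale. For $h=\lfloor N/2\rfloor$, Doob's $L^2$ inequality and $\operatorname{Var}S_h\le h/4$ give $\mathbb E\max_{t\le h}|S_t-tp|\le\sqrt{2N}$. Reversing the arrangement handles $t>h$, so $\mathbb E|S_T-Tp|\le3\sqrt N$.

Summing over units, and using (3) and $\sum_j\mathbb EC_j\le k+2$, proves the bound on average over placements. It therefore holds for some placement.

*Part 3.* By Lemma 10, the vector $z$ is feasible for budget $k+2$ and has value $\mathbb E[V]$. ∎

## Appendix C: Missing Proofs from Section 4

### C.1 Proof of Lemma 4

*Privacy.* Imagine generating the table of all $2ML$ noisy wave counts in advance. The sequence of operations is a function of this table. A person's output depends only on the table and on their own wave, status, and final coin flip.

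Fix person $i$, and condition on everyone else's waves and coins. Compare the density of the table with the density it would have if $i$ were omitted from the counts. When $i$ is in wave $\ell$, one count moves by one. The density ratio therefore lies between $\sum_\ell\pi_\ell e^{-1/b_\ell}$ and $\sum_\ell\pi_\ell e^{1/b_\ell}$.

We have $b_\ell\ge1$ and $\sum_\ell\pi_\ell/b_\ell\le\varepsilon/3$. By Jensen's inequality and $e^x\le1+2x$ on $[0,1]$, the ratio lies in $[e^{-\varepsilon/3},e^{2\varepsilon/3}]$ for either status of $i$. The other outputs are thus $\varepsilon$-DP in $i$'s status, and hence $\psi$-zCDP.

*A good event.* For a unit at level $\ell$, let $m_j$ and $s_j$ count all members and low-welfare members of its first $\ell$ waves. Let $\mathcal G$ be the event that every Laplace variable has magnitude at most $\Lambda$ times its scale, and that for every unit and level,

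$$|m_j-n_j|,\ |s_j-n_jp_j|\ \le\ 2\Lambda\sqrt{n_j}\ \le\ n_j\delta(n_j)/2. \tag{4}$$

At level $0$, we have $1/2<n_j\le1$, so (4) is automatic. At later levels, the counts are binomial with means $n_j>1$ and $n_jp_j$. Bernstein's inequality bounds each failure probability by $2e^{-\Lambda}$. Thus $\Pr[\mathcal G^c]\le6MLe^{-\Lambda}\le6\beta/7$.

On $\mathcal G$, the noise in a running total at level $\ell$ is at most $\Lambda(\ell+3Ln_j/(\varepsilon N))\le\nu$. Since $\ell\le\log_2(2n_j)\le2\sqrt{n_j}$, we always have

$$l_j\le p_j\le u_j. \tag{5}$$

Moreover, $\tilde C$ is within $3M\nu$ of the true spending $C$.

*Budget.* Note that $n\delta(n)\le D$ for $n\le N$. On $\mathcal G$, (4) and (5) put the true cost of covering within $D/2$ of $N-n_a$. They put the true cost of screening a wave within $3D$ of $n_j(\hat p_j+\lambda)$. In both cases the cost lies in $[F-6D,F]$. Also,

$$k-C-6M\nu-D\le R\le k-C-D.$$

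A full operation therefore stays within budget. A final partial operation costs nothing if $R\le0$, and otherwise has expected cost at most $R$. By Hoeffding's inequality, it exceeds its mean by $D$ with probability at most $e^{-D^2/(2N)}\le\beta/7$. ∎

The partial operation has expected cost at least $R-6D$. So if the algorithm halts in Step 4 on $\mathcal G$, its final spending, averaged over the last coin flips, satisfies

$$k-\mathbb E[C]\le6M\nu+7D. \tag{6}$$

### C.2 Proof of Theorem 5

The event $\mathcal G^c$ contributes at most $\beta P\le1$ to the regret. Fix waves and noise in $\mathcal G$. If all units close, every low-welfare person is aided and the regret is nonpositive. We may therefore assume that the algorithm halts in Step 4.

Let $q$ be the largest $p_j$ among units open just before the last operation. Define $\mu$ and $g$ from this cutoff. A unit with share $q$ was open throughout the run, so every leader had $u_a\ge q$.

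Let $\delta^*$ be the largest $\delta(n)$ over nominal sizes $n$ with $N\delta(n)\le\theta n$, or $0$ if there are none. Then $\delta^*\le\theta$.

**Step 1: covered units.** Either test implies that a covered unit has $p_j>p_\circ$. By (5), $Q\ge p^*$, so test (i) implies $p_j>p^*$. A covered unit with $p_j\le p^*$ must have passed test (ii), and therefore satisfies

$$N\delta(n_j)\le\theta n_j,\qquad\delta(n_j)\le\delta^*. \tag{7}$$

**Step 2: screened units.** Suppose $j$ is selected for screening while its nominal size is $n$. We claim that

$$p_j\ge q-4\delta(n),\qquad p_j-p_\circ\le\frac{3N\delta(n)}n,\qquad p_j\le p_\circ+\theta+4\delta(n)+2\delta^*. \tag{8}$$

The leader $a$ was itself eligible for selection. Hence $n_a\ge n$ and $p_j\le u_j\le u_a\le l_a+2\delta(n)$.

The first inequality follows from $p_j\ge u_j-2\delta(n)\ge l_a-2\delta(n)\ge u_a-4\delta(n)$. The second follows because test (ii) failed, so $l_a-p_\circ\le N\delta(n)/n$.

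For the third, test (i) failed. If $l_a\le p_\circ$, we are done. Otherwise $l_a\le Q$, so at least $K$ units have upper bound at least $l_a$. Fewer than $K$ units have share above $p^*$, so one of these, say $e$, has $p_e\le p^*$.

If $e$ is open or fully screened, then $n_e\ge n$. If it is covered, then $\delta(n_e)\le\delta^*$ by (7). In either case,

$$l_a\le u_e\le p^*+2\delta(n)+2\delta^*.$$

Since $p^*\le p_\circ+\theta$, this proves (8).

**Step 3: the loss in each unit.** Consider either the state just before the last operation or the state that would result from performing it in full. Let $z$ be the greedy solution for $H$, and define

$$\mathrm{loss}_j=Nz_jg(p_j)-(V_j-\mu C_j).$$

Since $z$ is feasible,

$$H-V\le\mu(k-C)+\sum_j\mathrm{loss}_j. \tag{9}$$

Write $p=p_j$, $n=n_j$, and $\delta=\delta(n)$. Apply (8) to the unit's last wave, using $\delta(n/2)\le2\delta$. This gives

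$$q-8\delta\le p\le p_\circ+\theta+8\delta+2\delta^*, \tag{10}$$

$$n(p-p_\circ)_+\le\min(12N\delta,\ 3\theta n+8n\delta)\le8n\delta+12\min(\theta n,N\delta). \tag{11}$$

Both statements also hold at level $0$, where $\delta\ge1$. Define

$$\varphi(n)=n\delta(n)+\min(\theta n,N\delta(n)).$$

We show that $\mathrm{loss}_j\le17\varphi(n)$, using (2), (4), (10), (11), and $p+\lambda=c(p)+(p-p_\circ)_+$.

- *Open units.* Here $p\le q$, so $g(p)\le0$. Also $V_j=s_j$ and $C_j=s_j+\lambda m_j$. Therefore
$$\mathrm{loss}_j\le-ng(p)+\mu n(p-p_\circ)_++n\delta\le17\varphi(n).$$

- *Fully screened units.* Here $n=N$, $V_j=Np$, and $C_j=N(p+\lambda)$. Therefore
$$\mathrm{loss}_j=-(1-z_j)Ng(p)+\mu N(p-p_\circ)_+\le16\varphi(n). \tag{12}$$

- *Covered units.* Here $c(p)=1$, $V_j=Np$, and $C_j=N+s_j-p_\circ m_j$. Therefore
$$\mathrm{loss}_j\le-(1-z_j)Ng(p)+n(p-p_\circ)+n\delta.$$
If $p>p^*$, then $z_j=1$, because all units above $p^*$ together cost at most $(K-1)N<k$. If $p\le p^*$, we use that the unit was the leader when covered, so $-g(p)\le(q-p)_+\le2\delta$. By (7), the first term is then at most $2\min(\theta n,N\delta)$. In both cases $\mathrm{loss}_j\le14\varphi(n)$.

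**Step 4: summing.** Averaged over the final coin flips, $(V,C)$ is a convex combination of its values in the two states, and $\mu$ is the same in both. By (6) and (9), the conditional regret is at most

$$6M\nu+7D+\max_{\text{two states}}\sum_j\mathrm{loss}_j. \tag{13}$$

Using $\min(x,y)\le x^{1/3}y^{2/3}$, we have

$$\varphi(n)\le4\Lambda\sqrt N+\theta^{1/3}(4\Lambda N)^{2/3}+6\Lambda L/\varepsilon.$$

Substituting into (13), with $L=O(\min(\Lambda,\sqrt N))$, proves the theorem. ∎

### C.3 Proof of Theorem 7

We keep the preceding notation and count the units with positive loss.

If $\theta>0$ and $q<p^*$, the poorest $K$ units closed before the last operation. The greedy solution uses only those units, so the regret is nonpositive. We may thus assume that $\theta=0$ or $q\ge p^*$.

A unit with $q<p_j\le p_\circ$ is neither open nor covered, so its loss is nonpositive by (12). Every other unit has $p_j\le q$ or $p_j>p_\circ$. By (10) and our assumption, such a unit of nominal size $n$ has its share in

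$$[\,q-8\delta(n),\ q\,]\ \cup\ [\,p_\circ+\theta-8\delta(n),\ p_\circ+\theta+8\delta(n)+2\delta^*\,].$$

Since $\delta(n)\ge r$, there are $O(BM(\delta(n)+\delta^*))$ such units at each level.

Because $\psi\ge1/N$, we have $\delta(n)\le A/\sqrt n$ with $A=\Lambda(4+3L)$. Set $\Delta=(\theta A^2/N)^{1/3}$. From $n\le A^2/\delta(n)^2$, we obtain

$$\delta^*\le\Delta,\qquad \varphi(n)\le A\sqrt N+N\Delta,\qquad\varphi(n)\delta(n)\le A^2+N\Delta^2 .$$

Thus $\varphi(n)(\delta(n)+\delta^*)=O(A^2+N\Delta^2)$. Summing over the $L+1$ levels bounds the total loss by $\tilde O(BM(1+\theta^{2/3}N^{1/3}))$.

For the other terms of (13), $M\nu=\tilde O(M+M/\sqrt\psi)$. Some interval of length $r$ contains a unit, so $BMr\ge1$ and $D\le A\sqrt N=\tilde O(BM)$. ∎

### C.4 Proof of Theorem 8

All constants in this proof depend only on $\lambda$.

**The common construction.** We draw statuses independently with probabilities $p_j$. Some units are grouped into pairs. The two units in pair $i$ receive probabilities $q+\Delta_i$ and $q-\Delta_i$ in uniformly random order, independently across pairs. In both families below, the units above $q$ cost exactly $k$ in total.

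*Family I.* Take $J=\lfloor M/4\rfloor$ pairs with a common gap $\Delta\le p_\circ^2/16$. Choose $p^+\in[p_\circ/2,3p_\circ/4]$ so that $J(p^++\lambda)$ is an integer, which is possible for large $M$. Set $q=p^+-\Delta$. Give probability $1$ to $M/2-J(p^++\lambda)$ further units, and probability $0$ to the rest.

*Family II.* Take $M/2$ pairs, with $q=p_\circ+\theta_0/2$ and $0<\Delta_i\le\theta_0/4$.

In both families, the paired probabilities are bounded away from $0$ and $1$. Also $|g(q\pm\Delta_i)|\ge\lambda\Delta_i$, since the slope of $g$ there is $\lambda/(q+\lambda)$ in Family I and $1$ in Family II.

**Passing to fixed populations.** Let $p'$ be the realized profile. By Hoeffding's inequality, $\|p'-p\|_\infty\le r$ with probability at least $1-1/P$. On this event, Family I has net price $0$, because fewer than $K$ units have probability above $p^+$ and $r\le p_\circ/4$. Family II has net price at most $3\theta_0/4+r\le\theta_0$.

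Now serve the units with $p_j>q$ in the realized population. In Family II this is always feasible, so $\mathbb EH(p')\ge H(p)$. In Family I, the cost exceeds $k$ by at most the absolute deviation of a sum of at most $P$ independent Bernoulli variables. Hence $\mathbb EH(p')\ge H(p)-\sqrt P$.

The exceptional event contributes at most $1$ to the average regret. It therefore suffices to lower-bound $H(p)-\mathbb EV$. The additive errors, $O(\sqrt P)$ in Family I and $O(1)$ in Family II, are absorbed by taking $M$ large.

**Decomposing the regret.** Given the probabilities, define $\mathcal R_j=Ng(p_j)_+-\mathbb E[V_j-\mu C_j]$. By (3) and Lemma 10,

$$H(p)-\mathbb EV\ge\sum_j\mathcal R_j-2,$$

$$\mathcal R_j\ge N\big(g(p_j)_+-z_jg(p_j)\big)+\mu(p_j-p_\circ)_+\mathbb ET_j\ge0. \tag{14}$$

Let $j$ be the first unit of pair $i$, and put $Z=V_j/N$. Write $\mathbb E_\pm$ for expectation conditional on $p_j=q\pm\Delta_i$. Call the pair *unresolved* if $\mathbb E_+Z-\mathbb E_-Z\le q/2$. For an unresolved pair, (14) shows that the average of $\mathcal R_j$ is at least

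$$\frac{N\lambda\Delta_i}2\Big(1-\frac{\mathbb E_+Z}{q+\Delta_i}+\frac{\mathbb E_-Z}{q-\Delta_i}\Big)\ge\frac{N\lambda\Delta_i}4. \tag{15}$$

**Part 1.** Use Family I with $\Delta$ a small constant times $N^{-1/2}$. The two orders of a pair give population distributions at KL divergence $O(N\Delta^2)$. By Pinsker's inequality, every pair is unresolved. Summing (15) gives $\Omega(M\sqrt N)$.

**Part 2.** By Part 1, we may assume $\min(P,M/\sqrt\psi)\ge\sqrt{MP}$. Use Family I, and couple the two orders of a pair so that the populations differ on a set $G$ with $\mathbb E|G|=4N\Delta$.

Fix the two coupled populations. The map from statuses in $G$ to aid decisions outside $G$ is $\psi$-zCDP. By group privacy and Pinsker's inequality, those decisions differ by at most $|G|\sqrt\psi$ in total variation. Members of $G$ contribute at most $|G|/N$ to $Z$. Hence

$$\mathbb E_+Z-\mathbb E_-Z\le4\Delta(N\sqrt\psi+1).$$

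Take $\Delta$ to be a small constant times $\min(1,1/(N\sqrt\psi))$. Every pair is then unresolved, and (15) gives the claim.

**Part 3.** Let $\Delta=(\theta_0/N)^{1/3}$. Since $\theta_0\ge8r$, we have $\Delta\le\theta_0/4$. In Family II, consider a pair $(j,j')$ with $\Delta_i\le\Delta$.

Given the transcript, the conditional mean of $Z$ differs by at most $2\Delta_i\le q/4$ between the two orders. So if the pair is resolved, the two transcript distributions differ by at least $q/4$ in total variation.

By the chain rule, applied conditionally on the other pairs' orders and the strategy's coins, their KL divergence is $O(\Delta_i^2)\,\mathbb E_+[T_j+T_{j'}]$. A resolved pair therefore has $\mathbb E_+[T_j+T_{j'}]=\Omega(\Delta_i^{-2})$.

Both units have probability at least $p_\circ+\theta_0/4$, so the survey terms in (14) contribute $\Omega(\theta_0/\Delta_i^2)=\Omega(N\Delta_i)$. Together with (15), this shows that every pair with $\Delta_i\le\Delta$ contributes $\Omega(N\Delta_i)$. Taking all $\Delta_i=\Delta$ proves the first claim.

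For the second claim, take $\Delta_i=i\theta_0/(2M)$. When $\|p'-p\|_\infty\le r$, an interval of length $x\ge r$ contains at most $6Mx/\theta_0+1\le BMx$ realized shares, since $Mx\ge1$. The pairs with $\Delta_i\le\Delta$ are those with $i\le2M\Delta/\theta_0$, a bound lying between $2$ and $M/2$. They contribute

$$\Omega(MN\Delta^2/\theta_0)=\Omega\big(BM\theta_0^{2/3}N^{1/3}\big).$$

**Part 4.** In Family I, $\mu-q\ge q(p_\circ-q)\ge p_\circ^2/16$. Hence every paired unit has $p_j\le\min(\mu,p_\circ)$. In the notation of Lemma 10,

$$\mathbb E[V_j-\mu C_j]\le(1-\mu)\mathbb EY-\mu\lambda\,\mathbb ET_j+(p_j-\mu)\mathbb EX\le g(p_j)\mathbb ET_j .$$

Thus $\mathcal R_j\ge\lambda\Delta(N-\mathbb ET_j)$ when $p_j=q+\Delta$, and $\mathcal R_j\ge\lambda\Delta\,\mathbb ET_j$ when $p_j=q-\Delta$.

Let $t$ be the expected size of the first round, which does not depend on the population.

Suppose $t\ge MN^{2/3}$. Take $\Delta=p_\circ^2/16$ and permute all the units uniformly. In expectation, $tJ/M$ first-round surveys fall in units with probability $q-\Delta$. They contribute $\Omega(MN^{2/3})$.

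Suppose instead that $t<MN^{2/3}$. At least half of the pairs receive $O(N^{2/3})$ first-round surveys in expectation. Take $\Delta$ to be a small constant times $N^{-1/3}$. For these pairs, the chain rule and Pinsker's inequality show that the first-round transcripts under the two orders differ by at most $1/2$ in total variation.

The first-round transcript and the strategy's coins determine $T_j$, so $\mathbb E_+T_j-\mathbb E_-T_j\le N/2$. Each such pair therefore contributes at least $\lambda\Delta N/4$. The total is again $\Omega(MN^{2/3})=\Omega((MP^2)^{1/3})$. ∎
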